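# Minimax and Bounded Regret for Dynamic Dimensioning of Cloud Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—A content provider must decide how much cache space to lease and which of $N$ contents to cache, without knowing the request and delivery rates. Xiong, Wang, Yan and Li modeled this task as a restless bandit with $|\mathcal S|$ states per content, and stated a regret bound of $O(|\mathcal S|N\sqrt T)$. We improve this bound, measuring regret against the exact joint optimum over leases and caching policies. Our algorithm has regret $O(N\sqrt T)$ plus a polynomial multiple of $\log T$. The leading term contains neither $|\mathcal S|$ nor a logarithm, and we prove a matching lower bound. The same algorithm has regret $O(\log T)$ on every instance, and bounded regret whenever the optimal lease is unique and nonzero. If the lease can be revised only $m$ times and some nonzero lease is optimal, the best regret is the $m$-fold iterated logarithm of $T$, up to an arbitrarily slowly growing factor. These guarantees use an exact planner, and we show that the fluid lease cannot replace it.**

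## I. INTRODUCTION

Cloud content delivery networks rent storage on demand. A provider that rents too little makes its users wait, and one that rents too much pays for idle space. The right amount depends on the caching policy and on traffic rates that have to be learned during operation.

Xiong, Wang, Yan and Li [1] formulated this problem as a restless multi-armed bandit (RMAB) [2] whose budget is itself a decision. Their algorithm fW-UCB explores, chooses a lease from a fluid linear program, and then caches by Whittle indices. Their Theorem 2 states that its regret over a frame of length $T$ is $O(|\mathcal S|N\sqrt T)$.

Three questions remain. The first is whether the factor $|\mathcal S|$ is needed, since it only reflects a cap on the queue lengths that may be arbitrarily large. The second is whether regret must grow like $\sqrt T$, or grow at all, on a given instance. The third concerns the benchmark. For a fixed catalog the fluid lease need not be optimal, and a learner that settles on it can have linear regret (Section VI). Competing with the true optimum requires an understanding of an optimal policy on $|\mathcal S|^N$ states.

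In this paper, we answer all three questions. In Section IV we show that the sensitivity of the exact optimum to each rate is bounded independently of $N$ and $|\mathcal S|$. The reason is that the provider can always lease one more slot and dedicate it to a single content. At an optimal lease, therefore, no content has a long queue on average.

In Section V we turn this structure into an algorithm, *Lease-UCB*. Its worst-case regret has the optimal leading order $N\sqrt T$. Its regret is also logarithmic on every instance, and bounded when the optimal lease is unique and nonzero. We then limit the number of lease revisions. One revision, as in fW-UCB, already gives nearly logarithmic regret on every instance.

## II. RELATED WORK

We review work on dimensioning, restless bandits and queues, and then identify the ideas that we borrow.

**Cache Dimensioning.** Elastic caches have been sized by time-to-live rules [3] and by online convex optimization against static configurations [4]. Online capacity sizing for a single queue is studied in [5]. These models do not schedule many queues under a shared lease. Our model is that of [1], the closest earlier work.

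**Restless Multi-Armed Bandit.** Efficient policies approach the fluid bound as the number of arms grows [6], [7], but any remaining gap accumulates linearly in time. When passive arms are hidden, known regret bounds include $\tilde O(\sqrt T)$ with exponential dependence on $N$ [8] and $\tilde O(T^{2/3})$ with polynomial dependence [9]. For observed arms that all earn rewards, Akbarzadeh and Mahajan [10] obtain $\tilde O(N^2\sqrt T)$, or $\tilde O(N^{3/2}\sqrt T)$ under a further assumption, relative to the Whittle policy. Wu et al. [11] give polynomial sample complexity with a simulator. For heterogeneous arms their bound retains a gap of $O(1/\sqrt N)$ per arm. All these works take the budget as given, and most cover more general arms than ours.

**Learning in Queues.** The logarithmic and square-root bounds for general Markov decision processes (MDPs) [12] depend on the joint state space and its diameter. Anselmi, Gaujal and Rebuffi [13] remove the number of states from the leading term for one queue with impatient jobs, while the diameter remains in a lower-order term. Their proof dominates every policy by a stable reference chain. No such chain exists here, because an uncached queue fills up. Bounded regret is known for the $c\mu$ rule [14]. For admission to one queue, Cohen, Subramanian and Zhang [15] prove bounded regret unless the zero threshold is optimal, a distinction that reappears in our Theorem 1.

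**Our Design Philosophy.** We analyze the exact Bellman equation instead of a relaxation. Optimism with doubling episodes comes from [12], and our bonus follows MOSS [16]. Transferring drift inequalities between a true and an estimated model is also the approach of [11]. The iterated-logarithm schedule and the idea of its lower bound are due to Cheung, Simchi-Levi and Wang [17], who studied pricing with finitely many hypotheses. A slowly diverging factor replaces an unknown gap as in [18]. The main new ingredients are Propositions 2 and 3 and the comparison policy in Theorem 2.

## III. MODEL AND PROBLEM FORMULATION

As in the regret analysis of [1], we consider a single frame.

### A. System Model

**Requests.** Content $n\in\{1,\dots,N\}$ has $S_n(t)\in\mathcal S=\{0,\dots,M\}$ outstanding requests, where $M=S_{\max}\ge1$. Requests join at rate $\lambda_n$ while $S_n<M$. While the content is cached, each of its requests completes at rate $\mu_n$. We assume that the unknown vector $\theta=(\lambda_n,\mu_n)_n$ lies in a known box $\Theta=[1/\Lambda,\Lambda]^{2N}$ with $\Lambda>1$.

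**Cache Dimensioning and Content Caching.** The provider holds a lease $B(t)\in\{0,\dots,N\}$ and chooses $A(t)\in\{0,1\}^N$ with $|A(t)|\le B(t)$. Here $|\cdot|$ is the sum of the coordinates. The cost rate is $|S(t)|+wB(t)$ with $w>0$. This is the cost of [1] divided by $\kappa c_d$, with $w=(1-\kappa)c_b/(\kappa c_d)$. A *revision* is a change of lease after time zero.

### B. System Dynamics

Each content has two *channels*. Its request channel $i$ has $\theta_i=\lambda_n$, weight $x_i(s,a)=\mathbb 1\{s_n<M\}$ and jump $+\mathbf e_n$. Its delivery channel has $\theta_i=\mu_n$, weight $x_i(s,a)=s_na_n$ and jump $-\mathbf e_n$. Let $\nabla_if(s)$ be the change of $f$ under the jump of channel $i$, or zero if the jump leaves $\mathcal S^N$. The generator is

$$L^a_\theta f(s)=\sum_{i=1}^{2N}\theta_i\,x_i(s,a)\,\nabla_if(s).$$

The *exposure* of channel $i$ is $X_i(t)=\int_0^tx_i(S(u),A(u))\,du$. By the random time change construction [19], the channel has jumped $Y_i(X_i(t))$ times by time $t$, where the $Y_i$ are independent Poisson processes of rates $\theta_i$. We measure $T$ in continuous time throughout, whereas [1] passes to a sampled chain for its regret analysis.

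### C. Problem Formulation

A *plan* is a pair $(B,\pi)$, where $\pi$ maps states to actions with $|\pi(s)|\le B$. Every plan can reach $(M,\dots,M)$ from every state. Hence it is unichain, and its average cost is continuous in $\theta$. For each lease $B$, the unichain optimality equation

$$\gamma_\theta(B)=|s|+wB+\min_{|a|\le B}L^a_\theta V(s)\tag{1}$$

has a solution $V=V_{\theta,B}$. The number $\gamma_\theta(B)$ is the least average cost with lease $B$, and any *greedy* policy, meaning one that attains the minimum in (1), achieves it [20, Ch. 8].

Let $\gamma^*_\theta=\min_B\gamma_\theta(B)$. Let $\mathrm{Plan}(\theta)$ return an optimal lease and a greedy policy, with ties broken in a fixed order. A learner observes the state process, and its regret is

$$\Delta_\theta(T)=\mathbb E_\theta\int_0^T\big(|S(t)|+wB(t)\big)dt-T\gamma^*_\theta .$$

The initial state is arbitrary. Unless stated otherwise, $C$ denotes a constant that depends only on $\Lambda$ and an upper bound on $w$. Constants in $O_\theta(\cdot)$ may depend on the whole instance.

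## IV. STRUCTURE OF THE OPTIMAL POLICY

This section bounds the effect of a small error in the rates. The proofs are in Appendix A.

### A. The Cost of One Request

**Proposition 1.** *For every $\theta\in\Theta$, every lease $B$ and every $s$ with $s_n<M$,*

$$0<V_{\theta,B}(s+\mathbf e_n)-V_{\theta,B}(s)\le 2M/\lambda_n .$$

Thus $|\nabla_iV|\le2\Lambda M$, and the span $\mathrm{sp}(V)=\max V-\min V$ is at most $H:=2\Lambda NM^2$.

Call a plan *busy* if it caches some nonempty content in every state $s\ne0$. A busy plan is irreducible, since deliveries lead to $0$ and requests lead from $0$ to any state. It serves content $n$ in state $\mathbf e_n$, so every $x_i$ has a positive stationary mean. By Proposition 1, every greedy plan with $B\ge1$ is busy.

### B. The Effect of Optimal Dimensioning

For the rest of this section, let $(B,\pi)=\mathrm{Plan}(\theta)$, $V=V_{\theta,B}$ and $q=w+\Lambda^2$. The next inequality implies that every content has mean queue length at most $q$.

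**Proposition 2.** *For each $n$ there is a function $U_n$ such that, for all $s$ and $i$,*

$$s_n+L^\pi_\theta U_n(s)\le q,\qquad|\nabla_iU_n(s)|\le2\Lambda M .$$

### C. Sensitivity to the Rates

The sensitivity of (1) to $\theta_i$ is $f_i(s)=x_i(s,\pi(s))\,|\nabla_iV(s)|$. Proposition 1 gives only $f_i\le2\Lambda M^2$, but on average $f_i$ is bounded by a constant.

**Proposition 3.** *For each $n$ there is a function $\Phi_n$ such that $f_i+L^\pi_\theta\Phi_n\le C$ for both channels $i$ of content $n$. Moreover, $\mathrm{sp}(\Phi_n)\le CNM^2$, and $|\nabla_{i'}\Phi_n|\le CM^2$ for every channel $i'$.*

**Proposition 4.** *For all $\theta,\theta'\in\Theta$,*

$$\gamma^*_{\theta'}-\gamma^*_\theta\le C\sum_n\big[(\lambda'_n-\lambda_n)^++(\mu_n-\mu'_n)^+\big].$$

## V. REINFORCEMENT LEARNING SOLUTIONS

### A. Algorithm Description

By Proposition 4, optimism amounts to lowering the request rates and raising the delivery rates. Let $\ell(x)=\lfloor\log_2(1+x)\rfloor$, and let $\mathrm{clip}$ be the projection onto $[1/\Lambda,\Lambda]$. Put $\hat\theta_{i0}=1$ and

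$$\hat\theta_{ij}=\mathrm{clip}\Big(\frac{Y_i(2^j-1)}{2^j-1}\Big)\quad(j\ge1),\qquad b_{jk}=4\Lambda\sqrt{(k-j)2^{-j}}\quad(0\le j\le k).$$

The estimate $\hat\theta_{ij}$ is available as soon as $\ell(X_i(t))\ge j$.

**Algorithm 1: Lease-UCB**

1. Maintain the levels $k=\ell(t)$ and $j_i=\min\{k,\ell(X_i(t))\}$.
2. Start an episode at time zero and whenever a level changes.
3. Set $\tilde\theta_i=\mathrm{clip}(\hat\theta_{ij_i}-b_{j_ik})$ for request channels and $\tilde\theta_i=\mathrm{clip}(\hat\theta_{ij_i}+b_{j_ik})$ for delivery channels.
4. Follow $\mathrm{Plan}(\tilde\theta)$ until the episode ends.

The algorithm does not need to know $T$. By time $T$ it has started at most $1+(2N+1)\ell(T)$ episodes.

### B. The Learning Regret

**Theorem 1.** *For all $N,M\ge1$, $\theta\in\Theta$ and $T\ge2$, Lease-UCB satisfies the following.*

*(a) $\Delta_\theta(T)\le CN\sqrt T+CN^3M^4\log T$.*

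*(b) $\Delta_\theta(T)=O_\theta(\log T)$.*

*(c) If the optimal lease is unique and nonzero, then $\sup_T|\Delta_\theta(T)|<\infty$, and the expected number of revisions on $[0,\infty)$ is finite.*

*Proof Outline:* Optimism and Proposition 4 reduce (a) to integrating $\sum_i|\tilde\theta_i-\theta_i|f_i$. When $M>2q$, Proposition 2 forces all exposures to grow linearly, so each error has order $t^{-1/2}$. Proposition 3 then replaces $f_i$ by a constant. For (b) and (c), a sufficiently accurate estimate gives an exactly optimal plan, and every nonzero lease keeps supplying data on all channels. Appendix B gives the full proof.

**Remark 1.** Part (c) allows ties between caching policies. For fixed $\theta$, the optimal lease is unique for all but at most $N$ prices $w$, because $\gamma_\theta(B)$ is affine in $w$ with slope $B$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge1$, $\Lambda=2$ and $w=\sum_{j=0}^{M-1}1/j!\in[1,e]$. Suppose that $N\ge C_0$ and $C_0M^4\le T\le e^{N/1000}$. Then every learner, however often it revises its lease, has $\Delta_\theta(T)\ge c_0N\sqrt T$ for some $\theta\in\Theta$.*

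*Proof Outline:* We perturb the request rates of a constant fraction of the contents by order $T^{-1/2}$. A learner cannot identify the signs reliably. An informed policy exploits them, and uses the unperturbed contents to keep a fixed lease exactly full. See Appendix C.

In the setting of Theorem 2, the minimax regret is therefore $\Theta(N\sqrt T)$ once $T/\log^2T\ge N^4M^8$, with constants independent of $M$.

### C. Limited Lease Revisions

Suppose now that $T$ is known and only $m\ge1$ revisions are allowed, with $m$ fixed. Write $\log^{(m)}$ for the $m$-fold iterated logarithm. Choose any $\omega=\omega(T)\to\infty$ with $\omega\le\log T$, and set $t_l=\omega\log^{(m+1-l)}T$ for $1\le l\le m$.

**Algorithm 2: Staged leasing**

1. Until time $t_1$, lease $N$ slots and cache everything.
2. At time $t_l$, estimate each $\theta_i$ by the clipped ratio of its jumps to its exposure in the stage just ended. Use $1$ if that exposure is zero.
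3. Adopt the best greedy plan for the estimate, restricted to $B\ge1$ if $l<m$.

**Theorem 3.** *The following hold as $T\to\infty$, with constants that may depend on $m$.*

*(a) Algorithm 2 has regret $O_\theta(\omega\log T)$ for every $\theta$. If some nonzero lease is optimal, its regret is $O_\theta(\omega\log^{(m)}T)$.*

*(b) If $\theta^0,\theta^1\in\Theta$ have no common optimal lease, every learner with at most $m$ revisions has $\max_\sigma\Delta_{\theta^\sigma}(T)=\Omega(\log^{(m)}T)$.*

**Corollary 1.** *Replace step 3 by any measurable map $P$ from $\Theta$ to busy plans. If $P$ is constant near $\theta$, the regret relative to the average cost of $P(\theta)$ is at most $O_\theta(\omega\log^{(m)}T)$.*

Both results are proved in Appendix D.

**Remark 2.** Theorems 1 and 3(a) require solving (1), and we do not give a method that is polynomial in $N$. Their instance-dependent constants may also be large. Corollary 1 is the lightweight alternative, with a weaker benchmark. It covers the fluid Whittle policy of [1] wherever that plan is locally constant, provided that the lease is rounded to a positive integer and nonempty contents are ranked first.

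## VI. NUMERICAL EXAMPLES

The following values are exact. Take $N=2$, $M=1$, $\Lambda=4$, $w=1/10$, $\mu_n=1$ and $\lambda_n=r$. With one slot and a busy plan, $|S|$ has stationary weights $1,2r,2r^2$. With two slots, $\mathbb E|S|=2r/(1+r)$.

| $r$ | $\gamma(0)$ | $\gamma(1)$ | $\gamma(2)$ | Optimal lease |
|---|---|---|---|---|
| $1/2$ | $2$ | $9/10$ | $13/15$ | $2$ |
| $1/4$ | $2$ | $73/130$ | $3/5$ | $1$ |

For $r=1/2$, a content served for a fraction $y\le1/3$ of the time has fluid cost $1-2y+wy$. The fluid lease is thus $2/3$, which rounds to $0$ or $1$. A learner that settles on either value loses at least $1/30$ per unit time. Consequently, the bound in [1, Theorem 2] cannot hold in general against the exact optimum for a learner that converges to the fluid lease. Our proofs use no result of [1].

The two rows also satisfy the hypotheses of both parts of Theorem 3. On this pair, its bounds match up to the factor $\omega$.

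## VII. CONCLUSION

For long frames in the range of Theorem 2, joint dimensioning and caching has minimax regret of order $N\sqrt T$, whatever the cap on the queues. One algorithm attains this rate and also has bounded regret whenever the optimal lease is unique and nonzero. It remains open whether $M$ can be removed from the logarithmic term, and whether exact planning in this model can be made efficient.

## APPENDIX A
## PROOFS ON THE STRUCTURE OF THE OPTIMAL POLICY

**Proof of Proposition 1.** Fix $n$ and a greedy policy $\pi$. Put $D(s)=V(s+\mathbf e_n)-V(s)$ if $s_n<M$, and $D(s)=0$ otherwise. For $s_n<M$ and any action $a$, expanding the generator gives

$$L^a_\theta V(s+\mathbf e_n)-L^a_\theta V(s)=L^a_\theta D(s)-\mu_na_nD(s).$$

Comparing (1) at $s$ and at $s+\mathbf e_n$, we obtain

$$1+L^a_\theta D(s)-\mu_na_nD(s)\ \begin{cases}\ge0,&a=\pi(s),\\ \le0,&a=\pi(s+\mathbf e_n).\end{cases}\tag{2}$$

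Suppose that $D\le0$ somewhere on $\{s_n<M\}$. Then $D$ has a nonpositive global minimum in that set. At this minimum the expression in (2) is at least $1$ for every $a$, a contradiction. This proves positivity.

For the upper bound, write

$$z=s_n,\quad\chi=\mathbb 1\{z<M\},\quad\nu=\mu_n\pi_n(s)/\lambda_n,\quad G=\lambda_nD,\quad\mathcal L=L^\pi_\theta/\lambda_n .$$

Then

$$\mathcal Lz=\chi-\nu z,\qquad\mathcal LG\ge\nu G-\chi .\tag{3}$$

The inequality is (2) when $z<M$. When $z=M$, it holds because $G$ takes its minimum value $0$ there.

Thus $F=G+z$ satisfies $\mathcal LF\ge\nu(F-2z)$. Suppose that $\max F>2M$, and choose a maximizer with the largest $z$. Since $F=M$ when $z=M$, this maximizer has $z<M$ and $F(s+\mathbf e_n)<F(s)$. Hence $\mathcal LF(s)<0\le\nu(F-2z)$, a contradiction. So $G\le2M$. ∎

**Proof of Proposition 2.** If $B=N$, Proposition 1 shows that $\pi$ serves every nonempty content, and $U_n=s_n/\mu_n$ works.

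Let $B<N$. Let $(\gamma',V')$ solve (1) with lease $B$ for the system without content $n$. If that system is empty, take $\gamma'=0$ and $V'=0$. Adding a slot dedicated to $n$ costs $w$ and, by flow balance, gives $n$ a mean queue length of at most $\lambda_n/\mu_n$. Since $B$ is optimal,

$$\gamma_\theta(B)\le\gamma_\theta(B+1)\le\gamma'+q .$$

Put $U_n(s)=V(s)-V'(s_{-n})$. The restriction of $\pi(s)$ is feasible in the smaller system, so

$$L^\pi_\theta V=\gamma_\theta(B)-|s|-wB,\qquad L^\pi_\theta V'\ge\gamma'-|s|+s_n-wB .$$

Subtracting gives $s_n+L^\pi_\theta U_n\le q$. The upward increments of both $V$ and $V'$ lie in $[0,2\Lambda M]$, which bounds $\nabla_iU_n$. ∎

**Proof of Proposition 3.** Keep the notation of (3). Let $\delta_+$ and $\delta_-$ be the changes of $G$ under the jumps $+\mathbf e_n$ and $-\mathbf e_n$, and put $\Gamma=\chi\delta_+^2+\nu z\delta_-^2$. Using (3) and $\chi G=G$,

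$$\begin{aligned}
\mathcal L\big(z(z+1)/2\big)&=\chi(z+1)-\nu z^2,\\
\mathcal L(G^2)&\ge2G\,\mathcal LG+\Gamma\ge2\nu G^2-2G+\Gamma,\\
\mathcal L(zG)&=z\,\mathcal LG+\chi(G+\delta_+)-\nu z(G+\delta_-)\\
&\ge G-z+\chi\delta_+-\nu z\delta_-\\
&\ge G-z-\Gamma/4-1-\nu z .
\end{aligned}$$

The second line drops the squared jumps caused by other contents. The last line uses $|\delta|\le1+\delta^2/4$.

Write $\varphi\preceq\psi$ if $\varphi+\mathcal L\Psi\le\psi$ for some linear combination $\Psi$ of $z,z^2,zG,G^2,U_n$ whose coefficients are bounded by a constant $C$. Such relations can be added, chained and multiplied by positive constants. Proposition 2, (3) and the formulas above give

$$z\preceq q,\qquad\nu z\preceq1,\qquad\nu z^2\preceq z+1,$$

$$\nu G^2+\Gamma/2\preceq G,\qquad G\preceq z+\Gamma/4+1+\nu z .$$

It follows that $G\preceq q+2+G/2$, and hence $G\preceq2q+4$. Also,

$$\nu z(G+\delta_-)\le\frac{\nu z^2}4+\nu G^2+\frac{\nu z}2+\frac\Gamma2\preceq\frac{q+1}4+\frac12+G\preceq3q+5 .$$

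The two sensitivities of content $n$ are $G/\lambda_n$ and $\nu z(G+\delta_-)/\mu_n$. They are nonnegative, and their sum is $\preceq C$. Take $\Phi_n=\Psi/\lambda_n$ for the corresponding $\Psi$. The functions $z,z^2,zG,G^2$ lie in $[0,4M^2]$, while $|\nabla_iU_n|\le2\Lambda M$ and $\mathrm{sp}(U_n)\le H$. This gives the stated bounds on $\Phi_n$. ∎

**Proof of Proposition 4.** Let $v_i=(\lambda'_n-\lambda_n)^+$ for a request channel and $v_i=(\mu_n-\mu'_n)^+$ for a delivery channel. The signs in Proposition 1 give

$$|s|+wB+L^\pi_{\theta'}V\le\gamma^*_\theta+\sum_iv_if_i .$$

Proposition 3 gives $f_i+L^\pi_{\theta'}\Phi_n\le C+CM^3\|\theta'-\theta\|_1$. Average both inequalities under the stationary law of $(B,\pi)$ at $\theta'$. The generator terms vanish, so

$$\gamma^*_{\theta'}-\gamma^*_\theta\le\|v\|_1\big(C+CM^3\|\theta'-\theta\|_1\big).$$

Apply this bound to each of $r$ equal pieces of the segment from $\theta$ to $\theta'$, and add. The quadratic term is divided by $r$. Letting $r\to\infty$ finishes the proof. ∎

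## APPENDIX B
## PROOF OF THEOREM 1

We use Dynkin's formula episode by episode. If $f$ is determined at the start of an episode, then $\int L_\theta f\,dt$ over that episode is a martingale increment plus a term of size at most $\mathrm{sp}(f)$. We omit the current action from the notation.

The total jump rate is at most $2\Lambda NM$. So if such a martingale has jumps bounded by $K$, its increment $Z$ over a time $t$ satisfies $\mathbb EZ^2\le2\Lambda NMK^2t$. Bernstein's inequality for martingales gives

$$\mathbb P(|Z|>yt)\le2e^{-ct},\qquad c=c(y,K,\Lambda,N,M)>0.\tag{4}$$

**The Estimation Errors.** Let $I_k=[2^k-1,2^{k+1}-1)$ be the set of times with $\ell(t)=k$. Define

$$\xi_{ij}=|\hat\theta_{ij}-\theta_i|,\qquad u_{ik}=\max_{j\le k}(\xi_{ij}-b_{jk})^+,$$

$$\varepsilon_i(t)=|\tilde\theta_i(t)-\theta_i|,\qquad W(t)=\sum_i\int_0^t\varepsilon_ix_i\,du .$$

During $I_k$ we have $\varepsilon_i\le\xi_{ij_i}+b_{j_ik}$. The error of $\tilde\theta_i$ in the pessimistic direction is at most $u_{ik}$. Proposition 4 therefore gives

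$$\gamma^*_{\tilde\theta(t)}-\gamma^*_\theta\le C\sum_iu_{ik},\qquad t\in I_k.\tag{5}$$

**Lemma 1.** *We have $\mathbb P(u_{ik}>y)\le C4^{-k}y^{-4}$, $\mathbb Eu_{ik}\le C2^{-k/2}$ and $\mathbb EW(t)^2\le CN^2M^2(1+t)$.*

*Proof.* For $j\ge1$ and $y\le\Lambda$, Bernstein's inequality for a Poisson variable gives

$$\mathbb P(\xi_{ij}>y)\le2\exp\big(-2^jy^2/(6\Lambda^2)\big).\tag{6}$$

Since $\xi_{ij}\le\Lambda$, (6) also holds for $j=0$ and for $y>\Lambda$. In particular, $\mathbb E\xi_{ij}^2\le C2^{-j}$. Applying (6) at $b_{jk}+y$ and summing over $j$,

$$\mathbb P(u_{ik}>y)\le2\cdot4^{-k}\sum_{j\ge0}4^je^{-2^jy^2/(6\Lambda^2)}\le C4^{-k}y^{-4}.$$

Integrating the minimum of this bound and $1$ gives the bound on $\mathbb Eu_{ik}$.

While $j_i=j$, either $\ell(X_i)=j$ or $\ell(t)=j$. Hence

$$\int_0^\infty\mathbb 1\{j_i=j\}\,x_i\,dt\le2^j+M2^j\le2M2^j.\tag{7}$$

With $k=\ell(t)$, this gives $W(t)\le2M\sum_i\sum_{j\le k}2^j(\xi_{ij}+b_{jk})$. By Minkowski's inequality, the $L^2$ norm of this sum is at most $CNM2^{k/2}$. ∎

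**The Exposure of Each Channel.**

**Lemma 2.** *Let $M>2q$ and $C_1N^2M\log T\le t\le T$, where $C_1$ is a sufficiently large constant. Then*

$$\mathbb P\Big(\min_iX_i(t)<\frac t{4\Lambda^2}\Big)\le\frac{CN^2M^2}t .$$

*Proof.* Proposition 2, applied at $\tilde\theta$, gives $S_n\le q-L_\theta U_n+2\Lambda M\sum_i\varepsilon_ix_i$. There are at most $CN\log T$ episodes, so

$$\int_0^tS_n\,du\le qt+2\Lambda MW(t)+CN^2M^2\log T+Z_n,\qquad\mathbb EZ_n^2\le CNM^3t .$$

The request exposure $X_n^+$ of content $n$ is at least $t-M^{-1}\int_0^tS_n\,du$, and $q/M<1/2$. Requests and deliveries differ in number by at most $M$. So the delivery exposure $X_n^-$ satisfies

$$\mu_nX_n^-\ge\lambda_nX_n^+-M-|Z'_n|,\qquad\mathbb E(Z'_n)^2\le CMt .$$

Together these give

$$\min_iX_i(t)\ge\frac t{2\Lambda^2}-CN^2M\log T-CZ,$$

where $Z=W(t)+\max_n|Z_n|/M+\max_n|Z'_n|$. Bounding each squared maximum by the sum of squares and using Lemma 1, we get $\mathbb EZ^2\le CN^2M^2t$. Choose $C_1$ so that the logarithmic term is at most $t/(8\Lambda^2)$, and apply Markov's inequality to $Z^2$. ∎

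**The Worst-Case Regret.** In each episode, let $V$, $f_i$ and $\Phi_n$ be those of $\mathrm{Plan}(\tilde\theta)$. By (1),

$$|S|+wB-\gamma^*_\theta\le(\gamma^*_{\tilde\theta}-\gamma^*_\theta)-L_\theta V+\sum_i\varepsilon_if_i .$$

Integrating and using (5) and Lemma 1,

$$\Delta_\theta(T)\le CN\sqrt T+CN^2M^2\log T+\mathbb E\int_0^T\sum_i\varepsilon_if_i\,dt.\tag{8}$$

If $M\le2q$, the last term is at most $2\Lambda M\,\mathbb EW(T)\le CN\sqrt T$, and (a) follows.

Let $M>2q$. Define $\mathcal E_k=\{\min_iX_i(2^k-1)\ge(2^k-1)/(4\Lambda^2)\}$, an event determined at the start of $I_k$. Using Lemma 2 where it applies, and the trivial bound for smaller $k$,

$$\sum_{k\le\ell(T)}2^k\,\mathbb P(\mathcal E_k^c)\le CN^2M^2\log T .$$

Since $\sum_i\varepsilon_if_i\le CNM^2$, the intervals on which $\mathcal E_k$ fails contribute at most $CN^3M^4\log T$ to (8).

On $\mathcal E_k$, every $j_i$ is at least $k-k_0$ throughout $I_k$, where $k_0=\lceil\log_2(4\Lambda^2)\rceil$. Thus $I_k$ contains at most $1+2Nk_0$ episodes, and

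$$\varepsilon_i\le\eta_{ik}:=\max_{(k-k_0)^+\le j\le k}(\xi_{ij}+b_{jk}),\qquad\mathbb E\eta_{ik}^2\le C2^{-k}.$$

Proposition 3 at $\tilde\theta$ gives $f_i\le C-L_\theta\Phi_n+CM^3\sum_{i'}\varepsilon_{i'}$. Multiply by $\varepsilon_i\mathbb 1_{\mathcal E_k}$, which is fixed at the start of each episode, and apply Dynkin's formula:

$$\begin{aligned}
\mathbb E\,\mathbb 1_{\mathcal E_k}\int_{I_k\cap[0,T]}\varepsilon_if_i\,dt
&\le C(2^k+N^2M^2)\,\mathbb E\eta_{ik}+CM^32^k\sum_{i'}\mathbb E[\eta_{ik}\eta_{i'k}]\\
&\le C2^{k/2}+CN^2M^22^{-k/2}+CNM^3 .
\end{aligned}$$

The sum over $i$ and $k\le\ell(T)$ is at most $CN\sqrt T+CN^3M^2+CN^2M^3\log T$. This proves (a).

**The Regret on a Fixed Instance.** From here on, constants may depend on the instance. We record three facts.

(i) There is $\varepsilon_0>0$ such that, if $\|\theta'-\theta\|_\infty\le\varepsilon_0$, every plan optimal at $\theta'$ is optimal at $\theta$. The same holds for optimality among plans with $B\ge1$. Indeed, there are finitely many plans and their costs are continuous.

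(ii) There are $\alpha>0$ and bounded functions $\psi_{i,\pi}$ such that $x_i\ge\alpha+L^\pi_\theta\psi_{i,\pi}$ for every busy plan and every channel. To see this, solve the Poisson equation for $x_i$, whose stationary mean is positive.

(iii) If lease $0$ is not optimal, the probability that it is used at some time in $I_k$ is $O(4^{-k})$. Lease $0$ costs $NM$ for all rates. So choosing it requires $C\sum_iu_{ik}\ge NM-\gamma^*_\theta>0$ by (5), and Lemma 1 applies.

To prove (b), apply Dynkin's formula to the bias of each episode's plan under the true rates. The regret is at most a constant times the number of episodes, plus a constant times the expected time spent on suboptimal plans. By (iii), lease $0$ contributes $O(1)$ to this time. By (i), it remains to bound, for each $i$, the time with $B\ge1$ and $\varepsilon_i>\varepsilon_0$.

Choose $J$ with $2^J=O(\log T)$ such that $b_{jk}\le\varepsilon_0/2$ for $J\le j\le k\le\ell(T)$. By (6) and (7),

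$$\mathbb E\int_0^T\mathbb 1\{\varepsilon_i>\varepsilon_0\}\,x_i\,dt\le2M\Big(2^J+\sum_j2^j\,\mathbb P(\xi_{ij}>\varepsilon_0/2)\Big)=O(\log T).$$

Applying (ii) in every episode with $B\ge1$ and $\varepsilon_i>\varepsilon_0$ shows that these episodes have expected total length $O(\log T)$. This proves (b).

To prove (c), let $\mathcal B_k$ be the event that $\|\tilde\theta-\theta\|_\infty>\varepsilon_0$ at some time in $I_k$. By (iii), all plans used in $I_{k-1}$ are busy except with probability $O(4^{-k})$. That interval has $O(k)$ episodes. So (ii) and (4) give $\min_iX_i(2^k-1)\ge\alpha2^{k-2}$, again except with probability $O(4^{-k})$.

When this exposure bound holds, $j_i\ge k-O(1)$ throughout $I_k$, and all bonuses are $O(2^{-k/2})$. By (6), we conclude that $\mathbb P(\mathcal B_k)=O(4^{-k})$.

Let $B^\circ\ge1$ be the unique optimal lease, and consider the bounded residual

$$g(t)=|S|+wB-\gamma^*_\theta+L_\theta V_{\theta,B^\circ}(S).$$

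Outside $\mathcal B_k$, every plan used in $I_k$ is optimal, has lease $B^\circ$ and is irreducible. For such a plan the residual is nonnegative by (1) and has stationary mean zero, so it vanishes in every state. Dynkin's formula for the single function $V_{\theta,B^\circ}$ now gives

$$|\Delta_\theta(T)|\le H+\mathbb E\int_0^T|g(t)|\,dt\le H+O\Big(\sum_k2^k4^{-k}\Big)=O(1).$$

Finally, a revision in $I_k$ requires $\mathcal B_{k-1}\cup\mathcal B_k$, and $I_k$ contains $O(k)$ revisions. Their expected total is $O(\sum_kk4^{-k})<\infty$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

All constants in this appendix are absolute.

**A Content with Two Optimal Thresholds.** Set every $\mu_n=1$. Define $d(M+1)=0$ and $d(s)=1+d(s+1)/s$ for $1\le s\le M$. Then $d(s)=1+\frac1s+\frac1{s(s+1)}+\cdots$ has $M-s+1$ terms. So $d$ is decreasing, and $d(1)=w\le e$.

We also have $s\,d(s)=s+d(s+1)\ge w$ for $1\le s\le M$. This is an equality for $s=1$ and for $s=M=2$, and in all other cases the left side is at least $3$.

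Let $h(s)=d(1)+\dots+d(s)$, so that $\mathrm{sp}(h)\le eM$. For one content with request rate $\lambda$, substitution gives

$$s+wa+L^ah(s)\ge w+(\lambda-1)\,d(s+1).\tag{9}$$

Equality holds when $(s,a)=(0,0)$, when $s=1$, and when $s\ge2$ and $a=1$.

For $R\in\{0,1\}$, *threshold $R$* serves the content exactly when $s>R$. Its stationary law is proportional to $\lambda^s/s!$ on $\{R,\dots,M\}$. Let $\bar d_R(\lambda)$ be the stationary mean of $d(S+1)$, and let $Q=\sum_{j=0}^M1/j!\in[2,e]$. Conditioning on whether $S=0$ gives

$$\bar d_0(1)-\bar d_1(1)=\frac{d(1)-\bar d_1(1)}Q\ge\frac{d(1)-d(2)}Q\ge\frac1e .$$

The derivative $\bar d_R'(\lambda)=\mathrm{Cov}(d(S+1),S)/\lambda$ is bounded on $[1/2,3/2]$ uniformly in $M$, since $d\le e$ and $\mathbb ES\le\lambda+1$. Put $\epsilon=1/(40\sqrt T)$. For $C_0$ large,

$$\bar d_0(1-\epsilon)-\bar d_1(1+\epsilon)\ge1/3.\tag{10}$$

Give $N_1=\lfloor N/20\rfloor$ *test* contents the rates $\lambda_n=1+\sigma_n\epsilon$, with independent uniform signs $\sigma_n$. The remaining $N_2$ *neutral* contents have $\lambda_n=1$.

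**The Cost of a Learner.** Let $J_n=\int_0^Td(S_n+1)\,dt\in[0,eT]$. Since $B\ge|A|$, (9) shows that the learner's expected cost is at least

$$NwT+\epsilon\sum_{n\text{ test}}\sigma_n\mathbb E_\sigma J_n-eNM .$$

Flipping one sign changes one intensity. The relative entropy between the two path laws is at most $T(2\epsilon)^2/(1-\epsilon)\le8\epsilon^2T$. By Pinsker's inequality, their total variation distance is at most $2\epsilon\sqrt T$. The cost averaged over the signs is therefore at least

$$NwT-eN_1\epsilon^2T^{3/2}-eNM.\tag{11}$$

**The Cost of an Informed Policy.** At $\lambda=1$, thresholds $0$ and $1$ are active with stationary probabilities $p_0=1-1/Q$ and $p_1=1-1/(Q-1)$. Note that $p_0-p_1\ge1/5$. Lease $B=\lceil p_1N_2+N/10\rceil$ slots and use them as follows.

- A test content follows threshold $0$ if $\sigma_n=-1$ and threshold $1$ otherwise. It starts in its stationary law.
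- Every neutral content with $S_n\ge2$ is cached.
- Neutral contents with $S_n=1$ fill the remaining slots exactly.

Say that the rule *fails* when it first becomes impossible to follow. After that, act in any feasible way.

Couple each neutral queue with stationary queues $S^0_n$ and $S^1_n$ that follow thresholds $0$ and $1$. Start with $S^0_n=S_n\le S^1_n$, independently over $n$. Use a common request clock and, for each $j$, a common rate-$j$ clock that moves a served queue from $j$ to $j-1$. Then $S^0_n\le S_n\le S^1_n$ up to the time of failure. So the rule cannot fail while

$$N_1+\#\{n:S^1_n\ge2\}\le B\le\#\{n:S^0_n\ge1\}.$$

The two counts are binomial with means $p_1N_2$ and $p_0N_2$. For $N\ge25$, violating either inequality requires a one-sided deviation of more than $N/20$. By Hoeffding's inequality, each violation has probability at most $e^{-N/200}$ at any fixed time.

A violation during $[0,T]$ either holds at time $T$ or is ended by a jump. Each of the two comparison systems is stationary with jump rate at most $N(M+1)$. Hence

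$$\mathbb P(\text{failure by }T)\le2\big(1+N(M+1)T\big)e^{-N/200}.$$

Consider an auxiliary policy that follows the rule until failure. Afterwards it ignores the lease, keeps the test thresholds, and uses threshold $1$ for the neutral contents. It always attains equality in (9). By (10), its expected integral of $|S|+w|A|$, averaged over the signs, is at most $NwT-N_1\epsilon T/6+eNM$.

Before failure we have $|A|=B$. So the feasible policy costs at most $N(M+e)T\,\mathbb P(\text{failure by }T)$ more, and this is at most $C$ in the stated range of $T$. By (1), any policy with a fixed lease costs at least $T\gamma^*_\theta-H$ from any initial law. Thus the average of $T\gamma^*_\theta$ over the signs is at most

$$NwT-N_1\epsilon T/6+CNM^2.\tag{12}$$

**Total Regret.** By (11) and (12), the average regret is at least

$$N_1\epsilon T\Big(\frac16-\frac e{40}\Big)-CNM^2\ge\frac{N_1\sqrt T}{480}-CNM^2 .$$

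For $T\ge C_0M^4$ with $C_0$ large, this is at least $c_0N\sqrt T$. ∎

## APPENDIX D
## PROOFS OF THEOREM 3 AND COROLLARY 1

Constants here may depend on the instances and on $m$.

**The Upper Bound.** Put $t_0=0$, $t_{m+1}=T$ and $\log^{(0)}T=T$. For large $T$ and $1\le l\le m$, the stage ending at $t_l$ has length at least $t_l/2$ and uses one busy plan. Condition on the history at its start.

By fact (ii) and (4), every exposure in this stage is at least $\alpha t_l/4$, except with probability $O(e^{-ct_l})$. With an exception of the same order, every jump count differs from $\theta_i$ times its exposure by at most $\varepsilon_0\alpha t_l/4$. So the estimate at $t_l$ is within $\varepsilon_0$ of $\theta$ with probability $1-O(e^{-ct_l})$.

Once $c\omega\ge1$, we have $e^{-ct_l}\le1/\log^{(m-l)}T$, and hence $t_{l+1}e^{-ct_l}\le\omega$. If some nonzero lease is optimal, fact (i) shows that every accurate estimate gives an optimal plan. A stage with an optimal plan has regret $O(1)$. Therefore

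$$\Delta_\theta(T)=O\Big(1+t_1+\sum_{l=1}^mt_{l+1}e^{-ct_l}\Big)=O(\omega\log^{(m)}T).$$

For general $\theta$, charge $O(t_m)=O(\omega\log T)$ for the time before $t_m$, and apply the same argument to the last stage. For Corollary 1, replace $\varepsilon_0$ by a radius on which $P$ is constant. ∎

**The Lower Bound.** Write $\mathbb P_\sigma$ for the law under $\theta^\sigma$. Let $g>0$ be the least excess cost of a suboptimal lease in either instance, and put

$$R=\max_\sigma\Delta_{\theta^\sigma}(T)+(m+1)H+1 .$$

Apply (1) and Dynkin's formula between revisions. This shows that $R\ge1$, and that in either instance the expected time spent on suboptimal leases is at most $R/g$.

The intensities under the two laws are bounded and have bounded ratios. So the likelihood ratio on $[0,t]$ has second moment at most $e^{C't}$. By the Cauchy–Schwarz inequality, every event $E$ determined by time $t$ satisfies

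$$\min_\sigma\mathbb P_\sigma(E)\ge e^{-C't}\max_\sigma\mathbb P_\sigma(E)^2.\tag{13}$$

Let $\tau_l$ be the time of revision $l$, or $\infty$ if there is none. For a large constant $K$, put $y_1=KR$ and $y_{l+1}=e^{Ky_l}$. We claim that

$$y_l\le T\quad\Longrightarrow\quad\max_\sigma\mathbb P_\sigma(\tau_l\le y_l)\ge1/y_l.\tag{14}$$

The initial lease has the same law in both instances, and every lease is suboptimal in at least one of them. So for some $\sigma$, the initial lease is suboptimal with probability at least $1/2$. The probability that it is suboptimal and is kept beyond $y_1$ is at most $R/(gy_1)\le1/4$. This proves (14) for $l=1$.

Assume (14) for $l$, and let $y_{l+1}\le T$. Let $E_\sigma$ be the event that $\tau_l\le y_l$ and the lease chosen at $\tau_l$ is suboptimal for $\theta^\sigma$. These two events cover $\{\tau_l\le y_l\}$. By (13), some $\sigma$ has

$$p:=\mathbb P_\sigma(E_\sigma)\ge e^{-C'y_l}/(4y_l^2).$$

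Since $1\le R\le y_l$, a sufficiently large $K$ ensures that

$$\mathbb P_\sigma(E_\sigma,\ \tau_{l+1}>y_{l+1})\le\frac R{g(y_{l+1}-y_l)}\le\frac p2,\qquad\frac p2\ge\frac1{y_{l+1}} .$$

This proves (14) for $l+1$.

There is no revision $m+1$, so (14) forces $y_{m+1}>T$. Taking logarithms $m$ times gives $R=\Omega(\log^{(m)}T)$, and the same bound follows for $\max_\sigma\Delta_{\theta^\sigma}(T)$. ∎

## REFERENCES

[1] G. Xiong, S. Wang, G. Yan, and J. Li, "Reinforcement Learning for Dynamic Dimensioning of Cloud Caches: A Restless Bandit Approach," in *Proc. of IEEE INFOCOM*, 2022.

[2] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, 1988.

[3] D. Carra, G. Neglia, and P. Michiardi, "Elastic Provisioning of Cloud Caches: A Cost-Aware TTL Approach," *IEEE/ACM Transactions on Networking*, 2020.

[4] N. Mhaisen, G. Iosifidis, and D. Leith, "Online Caching with Optimistic Learning," arXiv:2202.10590, 2022.

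[5] X. Chen, Y. Liu, and G. Hong, "An Online Learning Approach to Dynamic Pricing and Capacity Sizing in Service Systems," arXiv:2009.02911, 2020.

[6] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Achieving Exponential Asymptotic Optimality in Average-Reward Restless Bandits without Global Attractor Assumption," arXiv:2405.17882, 2024.

[7] X. Zhang, Y. Hong, and W. Wang, "Projection-Based Lyapunov Method for Fully Heterogeneous Weakly-Coupled MDPs," arXiv:2502.06072, 2025.

[8] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret Bounds for Restless Markov Bandits," in *Proc. of ALT*, 2012.

[9] S. Wang, L. Huang, and J. Lui, "Restless-UCB, an Efficient and Low-complexity Algorithm for Online Restless Bandits," in *Proc. of NeurIPS*, 2020.

[10] N. Akbarzadeh and A. Mahajan, "On Learning Whittle Index Policy for Restless Bandits with Scalable Regret," arXiv:2202.03463, 2022.

[11] T. Wu, M. Zurek, W. Wang, and Q. Xie, "Lyapunov-Based Sample Complexity Analysis for Weakly-Coupled MDPs," arXiv:2606.14095, 2026.

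[12] T. Jaksch, R. Ortner, and P. Auer, "Near-Optimal Regret Bounds for Reinforcement Learning," *Journal of Machine Learning Research*, 2010.

[13] J. Anselmi, B. Gaujal, and L.-S. Rebuffi, "Reinforcement Learning in a Birth and Death Process: Breaking the Dependence on the State Space," in *Proc. of NeurIPS*, 2022.

[14] S. Krishnasamy, A. Arapostathis, R. Johari, and S. Shakkottai, "On Learning the $c\mu$ Rule in Single and Parallel Server Networks," in *Proc. of Allerton*, 2018.

[15] A. Cohen, V. G. Subramanian, and Y. Zhang, "Learning-Based Optimal Admission Control in a Single Server Queuing System," arXiv:2212.11316, 2022.

[16] J.-Y. Audibert and S. Bubeck, "Minimax Policies for Adversarial and Stochastic Bandits," in *Proc. of COLT*, 2009.

[17] W. C. Cheung, D. Simchi-Levi, and H. Wang, "Dynamic Pricing and Demand Learning with Limited Price Experimentation," *Operations Research*, 2017.

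[18] W. Dai, Y. Gai, B. Krishnamachari, and Q. Zhao, "The Non-Bayesian Restless Multi-Armed Bandit: A Case of Near-Logarithmic Regret," in *Proc. of IEEE ICASSP*, 2011.

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[20] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
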